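# A Cube-Root Law for Sparse Guidance: The Worst-Case Cost of Valid and Diverse Samples in Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse guidance saves computation by consulting a value model at only a few denoising steps, and it is judged by whether the outputs stay valid and diverse. We determine the worst-case number of consultations that this requires, up to logarithmic factors. Consider a $T$-step reverse process whose unguided output is valid with probability at least $e^{-D}$. The value model is exact at the last step and satisfies the Bellman equation within a known factor $e^{\pm\delta}$. One guidance call returns the values of a state and of its successors. Put $B=D+\delta T$. For every $\kappa\ge 4B$, producing a valid sample whose law is within KL divergence $\kappa$ of the pretrained model takes

$$\tilde\Theta\Big(\min\Big\{e^{D},\ T,\ T^{1/3}B^{2/3}+B\sqrt{T/\kappa}\Big\}\Big)$$

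expected calls. When $B$ is polylogarithmic, about $T^{1/3}$ calls therefore give an output that is always valid. Our sampler keeps two candidates, may revisit earlier steps, and needs no warmup. The lower bound covers all adaptive algorithms and extends to masked diffusion with large vocabularies. In contrast, Sequential Monte Carlo with a fixed schedule and polynomially many particles can need guidance at half of all steps, even with exact values and polylogarithmic $D$.

## 1 Introduction

Discrete diffusion models [2, 18] are often steered at inference time toward outputs that meet a requirement, such as a class label or a threshold on biological activity. Steering relies on a value model, which predicts the final reward from a partly denoised state. Evaluating that model can cost more than the denoising itself.

Kim et al. [9] reduce this cost with VISTA, which applies Sequential Monte Carlo (SMC) corrections at a subset of steps learned from fully guided warmup runs. They measure success by the number of distinct valid outputs. On their tasks a small fraction of the steps often matches full guidance, and sometimes beats it. Their theorem bounds a path deviation in the limit of infinitely many particles. They note that this surrogate does not directly capture finite-particle effects or downstream quality.

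This leaves the underlying question open: **how little guidance suffices for valid and diverse outputs?** The two standard answers are rejection sampling, with $e^D$ calls, and guidance at every step, with $T$ calls.

We show that between these extremes the answer grows as the cube root of the horizon. Our sampler, Repair-and-Select, runs the pretrained model for a block of steps and checks the value at the end. If the value has fallen below a random level, it repairs the block by bisection. It does this twice and keeps the better result. A block is expensive to repair only when its value fluctuates, and in that case selection raises the value. Since the value is bounded, the total cost of repairs is bounded too.

In the model of Section 3, our contributions are as follows.

1. **The optimal guidance budget.** We determine its dependence on the horizon, the rarity of valid outputs, the Bellman error and the permitted divergence $\kappa\ge4B$. The bounds differ by a factor $O(\log^{3/2}T)$ (Theorem 4.2).
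2. **An always-valid sampler without warmup.** When $B=o(T)$, it makes $\tilde O(T^{1/3}B^{2/3})$ calls and $(2+o(1))T$ denoising steps in expectation (Theorem 4.3). It tolerates Bellman errors far above $1/T$, where accurate sampling of the tilted target is intractable in general [20].
3. **A lower bound for finding even one valid output.** It holds with exact values and three successors per state (Section 5.1), and it transfers to masked diffusion with large vocabularies (Proposition 5.2).
4. **A separation from fixed schedules.** On instances where $\tilde O(T^{1/3})$ adaptive calls suffice, SMC with polynomially many particles needs $\Omega(T)$ guided steps, however its fixed schedule is chosen (Proposition 5.3).

## 2 Related Work

**Sparse guidance.** Guidance has been restricted to an interval [10], to evenly spaced steps [19], to a resampling window [6], and to an optimized subset [9]. These schedules are fixed before the trajectory is seen. We allow each call to depend on earlier answers.

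**Guarantees for value-guided generation.** Botta et al. [3] study constrained generation with a verifier. Rohatgi et al. [17] analyze backtracking with imperfect values, and Golowich et al. [7] analyze particle filters. Zhu and Lu [20] show that Bellman error $O(1/T)$ permits polynomial-time sampling of the tilted target, while error $\varepsilon$ can force time $\Omega((1+\varepsilon)^{2T/3})$. The guided algorithms in these guarantees consult the verifier at every step. So does the classical method of conditional expectations with pessimistic estimators [16].

**Origins of the techniques.** The auxiliary level comes from slice sampling [15], and the one-step correction is the residual distribution of speculative decoding [11]. Anari et al. [1] apply speculation recursively to reduce parallel rounds, with a near-linear total number of queries. Luo et al. [12] locate faulty reasoning steps by bisection. Our recursion follows the pattern of the Garsia–Milne involution principle [5]. Blockwise selection appears in controlled decoding [14], and turning martingale fluctuations into gain is the idea behind tampering attacks [4, 13]. Our hard instances build on search in randomly labelled trees [8].

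**Table 1.** Guidance costs. Here $N$ is the number of particles and $T'$ the number of guided steps.

| Method | Calls | Guarantee |
|---|---|---|
| Rejection sampling | $e^D$ | Exact target |
| Guidance at every step | $T$ | Always valid |
| VISTA [9] | $NT'$, plus warmup | Path deviation for exact values and $N\to\infty$ |
| **Repair-and-Select** ($B\le T$) | $\tilde O(T^{1/3}B^{2/3})$ | Always valid, bounded density ratio |

## 3 Preliminaries

### 3.1 Reference Reverse Process

We index time by the number of completed denoising steps. The pretrained model is a Markov chain $x_0,\dots,x_T$ on disjoint finite sets $\mathcal X_0,\dots,\mathcal X_T$. It has a fixed initial state $x_0$, a kernel $p(y\mid x)$ and a terminal law $p_T$. We keep only states of positive probability, and call $y$ a *successor* of $x$ if $p(y\mid x)>0$.

Logarithms are natural. Implied constants are absolute, and a tilde hides powers of $\log T$.

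### 3.2 Rewards and Value Models

Let $R:\mathcal X_T\to[0,1]$ be a reward with $Z:=\mathbb E_{p_T}R\ge e^{-D}$, where $D\ge1$. The tilted target is $\pi^*=Rp_T/Z$. An output is **valid** if $R>0$. The main case is that $R$ is the indicator of a requirement. Theorem 4.3(b) also covers thresholds on a soft reward.

The exact value is $V(x)=\mathbb E[R(x_T)\mid x]$. A **value model with Bellman error $\delta$** is a function $\hat V\ge0$ that equals $R$ on $\mathcal X_T$ and satisfies

$$e^{-\delta}\hat V(x)\le\sum_y p(y\mid x)\hat V(y)\le e^{\delta}\hat V(x)\tag{1}$$

at every nonterminal state. This is Assumption 3.2 of [20], and $\delta=0$ means $\hat V=V$. We assume no bound on the ratio of consecutive values. Throughout,

$$B:=D+\delta T.$$

### 3.3 Guidance Calls

A sampler knows $p,T,D,\delta$. It learns about $R$ and $\hat V$ only through **guidance calls**. A call at any chosen state $x$ returns $\hat V(x)$ and $\hat V(y)$ for every successor $y$.

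This is the information behind one ideal guided transition, which the SMC-grad proposal in [9] approximates by a backward pass. If the number of successors is bounded, a call amounts to $O(1)$ plain value evaluations.

## 4 Repair-and-Select

### 4.1 The Optimal Guidance Budget

We measure lost diversity by divergence from the pretrained model.

**Definition 4.1.** A sampler is *$\kappa$-admissible* if, on every instance with parameters $T,D,\delta$, its output is valid with probability at least $2/3$ and its output law $\hat\pi$ satisfies $\mathrm{KL}(\hat\pi\,\|\,p_T)\le\kappa$. The **optimal budget** $Q^*(T,D,\delta,\kappa)$ is the infimum, over such samplers, of the worst-case expected number of calls.

Taking $\kappa=\infty$ asks for validity alone.

**Theorem 4.2 (Cube-root law).** *Let $T\ge2$, $D\ge1$, $\delta\ge0$ and $4B\le\kappa\le\infty$. Put*

$$\Gamma:=\min\Big\{e^D,\ T,\ T^{1/3}B^{2/3}+B\sqrt{T/\kappa}\Big\}.$$

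*There are absolute constants $c,C>0$ such that*

$$\frac{c\,\Gamma}{\log T}\ \le\ Q^*(T,D,\delta,\kappa)\ \le\ C\,\Gamma\sqrt{\log T}.$$

*The upper bound is attained by a sampler that is always valid and satisfies $\hat\pi\le e^\kappa p_T$ pointwise. The lower bound holds already for binary rewards and processes that append independent symbols from a three-letter alphabet.*

The two bounds are proved in Appendices A.3 and A.5.

### 4.2 Description of the Method

We first discount the value model:

$$U(x):=e^{-\delta(T-t)}\hat V(x),\qquad x\in\mathcal X_t.$$

Then $U(x_t)$ is a submartingale under the pretrained process.

Each candidate consists of a trajectory and a *level* $u$. Algorithm 1 receives a segment that starts above the level and ends at or below it. It modifies the segment and raises the level, so that the segment starts at or below the new level and ends above it.

**Algorithm 1: Repair$(s,t)$.** The input satisfies $U(x_t)\le u<U(x_s)$. Each test uses the current trajectory and level.

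1. If $t=s+1$: draw $x_t=y$ with probability proportional to $p(y\mid x_s)\,(U(y)-U(x_s))_+$, draw $u$ uniformly from $[U(x_s),U(x_t))$, and return.
2. Set $m=\lfloor(s+t)/2\rfloor$.
3. If $u<U(x_m)$: run Repair$(m,t)$.
4. If $u<U(x_s)$: run Repair$(s,m)$, then redraw $x_{m+1},\dots,x_t$ from $p$.
5. If $U(x_t)\le u$: run Repair$(m,t)$.

**Algorithm 2: Repair-and-Select with block length $\ell$.** Split the horizon into $K=\lceil T/\ell\rceil$ blocks of length at most $\ell$. For each block $[a,b]$ in order:

1. Build two independent candidates from $x_a$, each as follows.
   - Draw $u$ uniformly from $[0,U(x_a))$, and draw $x_{a+1},\dots,x_b$ from $p$.
   - If $U(x_b)\le u$, run Repair$(a,b)$.
2. Keep the candidate with the larger $U(x_b)$.

### 4.3 Computational Analysis

**Theorem 4.3.** *Let $1\le\ell\le T$ and $\delta\ell\le2$. The output $\hat x$ of Algorithm 2 and its law $\hat\pi$ satisfy the following.*

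*(a) $\hat\pi\le2^Ke^{2\delta T}\pi^*$ pointwise. In particular, $\hat x$ is always valid.*

*(b) $\Pr[R(\hat x)\le\theta]\le\theta e^{2\delta T}/Z$ for every $\theta>0$.*

*(c) The expected number of guidance calls is $O\big(K+B\sqrt{\ell\log 2\ell}\big)$.*

*(d) The expected number of denoising steps is $2T+O\big((K+B\ell)\log2\ell\big)$.*

The proof is in Appendices A.2 and A.3. The choice $\ell\asymp(T/B)^{2/3}$ balances the two terms in (c), up to the logarithm. With $\beta=D/T+\delta\le1$, it gives $O\big(\beta^{2/3}\sqrt{\log(2/\beta)}\big)$ calls per step of the horizon.

To see why selection matters, suppose the value fluctuates by a small relative amount $f$ within a block. Repair then costs about $f\sqrt\ell$ calls. One repaired candidate raises the expected log-value only by about $f^2$, but the better of two raises it by about $f$. The log-value can rise by at most $2B$ in total, so all repairs together cost about $B\sqrt\ell$.

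## 5 Lower Bounds

### 5.1 Rare Exits Hidden in a Random Walk

Fix $\epsilon\in(0,1)$ and positive integers $k,L,H$ with $H\le L$ and $3Lk\le T$.

**The process.** It emits independent symbols from $\{0,1,*\}$, and its state is the prefix emitted so far. The first $3Lk$ steps form $k$ stages of length $3L$. At *offset* $j$, meaning after $j$ symbols of a stage, the next symbol is $*$ with probability $1/(3L-j)$ and is a fair bit otherwise. Any remaining steps emit fair bits, which are ignored.

**The hidden labels.** Each prefix $v$ at an offset $j<L$ has an independent label $\lambda(v)$. This label is $*$ with probability $\epsilon$ and is a fair bit otherwise. Prefixes at offsets $j\ge L$ have label $*$. We call a prefix with label $*$ an *exit*.

**The reward.** Each stage is a game that starts at height $H$. While the game is undecided, the symbol emitted at prefix $v$ acts as follows.

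- A bit raises the height by one if it equals $\lambda(v)$, and lowers it by one otherwise. Reaching height zero loses the stage.
- The symbol $*$ wins the stage if $v$ is an exit, and loses it otherwise.

Set $R_\lambda=1$ if all $k$ stages are won, and $R_\lambda=0$ otherwise.

**Lemma 5.1.** *For every labelling, an undecided stage at offset $j$ and height $h$ is won with probability exactly $h/(3L-j)$.*

Exact values thus reveal nothing about the labels further ahead. A sampler can win a stage in two ways. It can find an early exit, which takes about $1/\epsilon$ calls. Or it can survive $L$ steps against a drift of $-\epsilon$, which takes about $\epsilon^2L$ nats of information about the labels. Balancing these costs gives $L^{1/3}$ per stage, up to logarithms. A small divergence budget rules out the second route, which produces the term $B\sqrt{T/\kappa}$. Appendix A.4 gives the proofs.

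### 5.2 Masked Diffusion

**Proposition 5.2.** *The lower bound of Theorem 4.2 holds for masked diffusion on $T$ positions that unmasks one uniformly random position per step. It holds with vocabulary size $3T$ and a step-dependent denoiser. It also holds with vocabulary size $e^{O(T\log T)}$ and a denoiser that is the exact posterior of a data distribution.*

### 5.3 Fixed Schedules

Sparse SMC with a schedule $\mathcal G$ uses pretrained transitions at steps outside $\mathcal G$. At steps in $\mathcal G$ we allow either the pretrained proposal or the exact guided proposal, followed by any resampling rule.

**Proposition 5.3.** *Let $N\ge1$ and $k=\lceil\log_2(20N)\rceil\le T-1$. There is an instance with exact values and $D=k\log(20NT)$ with the following property. For every schedule with $|\mathcal G|\le(T-1)/2$, sparse SMC with $N$ particles produces a valid particle with probability at most $1/10$.*

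For $N$ polynomial in $T$, this instance has $D=O(\log^2T)$, so Algorithm 2 solves it with $\tilde O(T^{1/3})$ calls.

### 5.4 Discussion

**Diversity has a price.** Suppose the third term defines $\Gamma$. For $4B\le\kappa\le T^{1/3}B^{2/3}$, the optimal budget satisfies $(Q^*)^2\kappa=\tilde\Theta(TB^2)$. Beyond this range, giving up more diversity saves at most logarithmic factors.

The pointwise bound also controls the Unique Valid metric of [9]. Suppose the near-duplicates of any one output have $p_T$-mass at most $\eta$. By a union bound, $N$ independent runs give $N$ unique valid outputs with probability at least $1-N^2e^\kappa\eta$.

**Some restriction on $\kappa$ is necessary.** For a binary reward with $Z=e^{-D}$, every always-valid law has divergence at least $D$. The term $\delta T$ is needed as well.

**Proposition 5.4.** *If $\delta\le1$ and $D\le\kappa\le\delta T/20$, then $Q^*(T,D,\delta,\kappa)=\Theta(e^D)$.*

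In the worst case, an inaccurate value model therefore helps only once a divergence of order $\delta T$ is allowed. Propositions 5.2–5.4 are proved in Appendix A.6.

## 6 Limitation

First, the results are worst-case, the constants in the lower bound are not optimized, and we report no experiments. A factor $O(\log^{3/2}T)$ separates the two bounds. The transition between Proposition 5.4 and Theorem 4.2 is located only up to a constant factor in $\kappa$.

Second, the sampler needs the uniform bound (1) and the values of all successors at a repaired step. We do not prove that rollout estimates or first-order approximations meet these requirements.

Third, the lower bound concerns one output on a fresh instance, with any warmup calls counted. We do not study amortization over many outputs. Masked diffusion with both a small vocabulary and an exact denoiser may also admit a smaller exponent.

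## 7 Conclusion

Unless rejection sampling or full guidance is cheaper, a valid sample costs $\tilde\Theta(T^{1/3}B^{2/3})$ guidance calls in the worst case. Staying within divergence $\kappa\ge4B$ adds $\tilde\Theta(B\sqrt{T/\kappa})$. SMC with a fixed schedule cannot reach this budget in general. A sampler that repairs its own trajectory and keeps the better of two candidates does.

## Appendix A: Theoretical Details

### A.1 Background

By (1),

$$U(x)\le\sum_yp(y\mid x)U(y)\le e^{2\delta}U(x).\tag{2}$$

Since $U=R$ on $\mathcal X_T$, iterating (2) gives

$$U\le1,\qquad U(x_0)\ge e^{-2\delta T}Z\ge e^{-2B}.\tag{3}$$

For probability measures $\mu,\nu$ and an event $E$, data processing gives the standard inequality

$$\mu(E)\,\log\frac1{\nu(E)}\le \mathrm{KL}(\mu\|\nu)+\log2.\tag{4}$$

### A.2 Analysis of One Block

Fix a block $[a,b]$ and a state $x_a$ with $U(x_a)>0$. Rescaling $U$ does not affect the algorithms, so **in this subsection we normalize $U(x_a)=1$**.

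Let $P$ be the pretrained law of the trajectory from $x_a$. Let $\Lambda_t$ be the measure on configurations $(x_a,\dots,x_t,u)$ given by $P$ times Lebesgue measure on $u\ge0$. Define

$$\mathsf{Down}(s,t)=\{U(x_t)\le u<U(x_s)\},\qquad \mathsf{Up}(s,t)=\{U(x_s)\le u<U(x_t)\}.$$

Repair$(s,t)$ is a Markov kernel on configurations, so it acts linearly on finite measures.

**Lemma A.1 (Domination).** *Repair$(s,t)$ is well defined on $\mathsf{Down}(s,t)$. It leaves $x_a,\dots,x_s$ unchanged, never lowers $u$, and ends in $\mathsf{Up}(s,t)$. If its input measure $\nu$ is supported on $\mathsf{Down}(s,t)$ and $\nu\le\Lambda_t$, then:*

*(i) its output measure is at most $\Lambda_t$;*

*(ii) for each interval $[s',t']$ in the bisection tree of $[s,t]$, the input measures of all invocations of Repair$(s',t')$ sum to at most $\Lambda_{t'}$.*

*Proof.* We use induction on $t-s$.

Let $t=s+1$, and put $d_\pm=\sum_yp(y\mid x_s)(U(y)-U(x_s))_\pm$, using positive and negative parts. By (2), $d_+\ge d_-$. The input condition implies $d_->0$, so line 1 is well defined. A history $(x_a,\dots,x_s)$ of $P$-probability $w$ carries input mass at most $wd_-$. Line 1 spreads this mass uniformly, with respect to $\Lambda_t$, over a set of measure $wd_+$. This proves (i), and (ii) is the hypothesis.

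Now let $t>s+1$. Give each configuration a *type*, formed by the indicators of $u<U(x_s)$, $u<U(x_m)$ and $u<U(x_t)$, in this order. The input has type $110$ or $100$. By induction, the three lines act as follows.

| Line | Runs on types | Produces types |
|---|---|---|
| 3 | $110$ | $101$ or $001$ |
| 4 | $100$ or $101$ | $010$ or $011$ |
| 5 | $010$ | $001$ |

The last entry uses that $u$ never decreases. Every recursive invocation therefore meets its input condition. The final type is $001$ or $011$, which means $\mathsf{Up}(s,t)$.

Let $\nu_j$ be the measure of the configurations on which line $j$ runs, and let $\nu_j'$ be the measure it produces. We have $\nu_3=\nu|_{110}\le\Lambda_t$, so $\nu_3'\le\Lambda_t$ by induction. Next,

$$\nu_4=\nu|_{100}+\nu_3'|_{101}\le\Lambda_t,$$

because the two supports are disjoint. Summing out $x_{m+1},\dots,x_t$ shows that the input to Repair$(s,m)$ is at most $\Lambda_m$. By induction so is its output, and redrawing from $p$ gives $\nu_4'\le\Lambda_t$.

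Finally, $\nu_5=\nu_4'|_{010}$. Its support is disjoint from that of $\nu_3$, so $\nu_3+\nu_5\le\Lambda_t$. Applying the induction hypothesis to this sum gives $\nu_3'+\nu_5'\le\Lambda_t$. The total output is

$$(\nu_3'+\nu_5')|_{001}+\nu_4'|_{011}\le\Lambda_t,$$

which is (i). Claim (ii) follows from the induction hypothesis, applied to $\nu_3+\nu_5$ on the right half and to the marginal of $\nu_4$ on the left half. ∎

Write $W=U(x_b)$, and let $\rho$ be the density of one candidate trajectory with respect to $P$. Define

$$g:=\mathbb E_P[\rho\,(\log W)_+].$$

**Lemma A.2 (Gain).** *We have $\min(1,W)\le\rho\le W$. A candidate needs repair with probability $\mathbb E_P(1-W)_+\le g$. The final values $W_1,W_2$ of two independent candidates satisfy $\mathbb E\log\max(W_1,W_2)\ge g$.*

*Proof.* The initial configuration has law $\Lambda_b$ restricted to $\{u<1\}$. The part with $u<\min(1,W)$ is kept unchanged. By Lemma A.1, the rest becomes a measure at most $\Lambda_b$ on $\{1\le u<W\}$. Integrating out $u$ gives the bounds on $\rho$.

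These bounds imply $(1-W)_+=(1-\rho)_+$. Since $\mathbb E_P\rho=1$ and $\rho-1\le\rho\log\rho$,

$$\mathbb E_P(1-W)_+=\mathbb E_P(\rho-1)_+\le\mathbb E_P[\rho(\log\rho)_+]\le g.$$

Also, $\mathbb E\log W_2=\mathbb E_P[\rho\log W]\ge\mathbb E_P[\rho\log\rho]\ge0$. Jensen's inequality in the second candidate now gives

$$\mathbb E\max(\log W_1,\log W_2)\ge\mathbb E\max(\log W_1,\mathbb E\log W_2)\ge\mathbb E(\log W_1)_+=g.\qquad∎$$

The next lemma shows that the cost of repair is *linear* in this gain.

**Lemma A.3 (Cost).** *Assume $b-a\le\ell$ and $\delta\ell\le2$, and put $A=g+\delta\ell+1/\ell$. In expectation, one candidate causes $O(A\sqrt{\ell\log2\ell})$ invocations of Repair, and these use $O(A\ell\log2\ell)$ denoising steps.*

*Proof.* Let $a\le s\le b$. By (2), $\mathbb E_PU(x_s)\ge1$, the process $(U(x_s)-1)_+$ is a submartingale, and $\mathbb E_PW\le e^{2\delta\ell}$. With Lemma A.2 this gives

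$$\mathbb E_P|U(x_s)-1|\le2\,\mathbb E_P(U(x_s)-1)_+\le2\,\mathbb E_P(W-1)_+\le2(g+e^{2\delta\ell}-1).$$

Define

$$\omega(u)=\frac1\ell+|u-1|,\qquad\psi(u)=\int_1^u\frac{dv}{\omega(v)}.$$

The preceding bound shows that $\mathbb E_P\,\omega(U(x_s))=O(A)$.

Fix a depth $d$ of the bisection tree and a number $\gamma\in(0,1]$. Call an invocation of Repair$(s,t)$ at this depth *short* if its input level satisfies $\psi(U(x_s))-\psi(u)\le\gamma$. Otherwise call it *long*.

*Short invocations.* Away from $u=1$ we have $|(\log\omega)'|=\psi'$. Hence $\omega(u)\le e\,\omega(U(x_s))$ at every short level $u<U(x_s)$. Since $du=\omega\,d\psi$, these levels have Lebesgue measure at most $e\gamma\,\omega(U(x_s))$. There are at most $2^d$ intervals at depth $d$. By Lemma A.1(ii), the expected number of short invocations is therefore $O(\gamma2^dA)$.

*Long invocations.* Each one ends with $u\ge U(x_s)$, so it raises $\psi(u)$ by more than $\gamma$. Invocations at one depth are not nested and $u$ never decreases, so their increases sum to at most the total increase of $\psi(u)$. That total is zero if no repair occurs. Otherwise the candidate ends with $W>1$, and the total is at most

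$$\psi(W)-\psi(0)=\log\big(1+\ell(W-1)\big)+\log(1+\ell)\le\log W+2\log(1+\ell).$$

By Lemma A.2, the expected total is at most $g\zeta$, where $\zeta=1+2\log(1+\ell)$. The expected number of long invocations is thus at most $g\zeta/\gamma$.

Take $\gamma=\min\{1,\sqrt{\zeta/2^d}\}$. The expected number of invocations at depth $d$ is then

$$n_d=O\big(A(\sqrt{2^d\zeta}+\zeta)\big).$$

Summing over $0\le d\le\lceil\log_2\ell\rceil$ gives $O(A(\sqrt{\ell\zeta}+\zeta^2))=O(A\sqrt{\ell\zeta})$. Apart from its recursive invocations, an invocation at depth $d$ uses $O(\ell2^{-d})$ denoising steps, and $\sum_dn_d\,\ell2^{-d}=O(A\ell\zeta)$. ∎

### A.3 The Upper Bound

**Proof of Theorem 4.3.** We return to the unnormalized $U$.

(a) By Lemma A.2, the selected trajectory in block $[a,b]$ has conditional density at most $2U(x_b)/U(x_a)$. In particular $U(x_b)>0$, so the next block is well defined. The whole trajectory has density at most $2^KR(x_T)/U(x_0)$. Now apply (3).

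(b) In each block, $\mathbb E[1/\max(W_1,W_2)]\le\mathbb E_P[\rho/W;\,W>0]\le1$. Hence $\mathbb E[1/R(\hat x)]\le1/U(x_0)\le e^{2\delta T}/Z$. Markov's inequality gives the claim.

(c) and (d). Let $g_i$ and $A_i$ be the quantities of Appendix A.2 for block $i$. They are functions of that block's starting state. By Lemma A.2 and (3),

$$\sum_i\mathbb Eg_i\le\mathbb E\log U(\hat x)-\log U(x_0)\le2B.$$

Since $K\ell\le2T$, it follows that $\sum_i\mathbb EA_i\le4B+K/\ell$. Each block and each invocation of Repair makes $O(1)$ calls of its own. The initial drafts use $2T$ denoising steps in total. Summing Lemma A.3 over all candidates proves both claims. ∎

**Proof of the upper bound in Theorem 4.2.** We give a sampler for each term of $\Gamma$.

Rejection sampling uses $1/Z\le e^D$ expected calls and has law $\pi^*\le e^Dp_T$.

Drawing each $x_{t+1}$ proportionally to $p(\cdot\mid x_t)U(\cdot)$ uses $T$ calls. By (2) and (3), its output law is at most $Rp_T/U(x_0)\le e^{2B}Rp_T$.

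The third term matters only if $B\le T$. In that case set

$$K_0=\big\lceil\min\{\kappa/4,\ T^{1/3}B^{2/3}\}\big\rceil,\qquad\ell=\lceil T/K_0\rceil.$$

Then $B\le K_0\le\min\{\kappa/2,T\}$, $K\le K_0$ and $\ell\le2T/K_0$. In particular $\delta\ell\le2$. Theorem 4.3(a) gives $\hat\pi\le e^{K+2B}p_T\le e^\kappa p_T$. Part (c) bounds the expected number of calls by

$$O\Big(K_0+B\sqrt{(T/K_0)\log T}\Big)=O\Big(\big(T^{1/3}B^{2/3}+B\sqrt{T/\kappa}\big)\sqrt{\log T}\Big).\qquad∎$$

### A.4 The Hard Family

**Proof of Lemma 5.1.** Put $n=3L-j$. The height is at most $2L$ up to offset $L$, and it falls with every later bit. Thus $1\le h\le n$.

We use induction on $n$. If $n=1$, then $h=1$, the next symbol is $*$, and the stage is won. Let $n>1$. If the label is a bit, the winning probability is

$$\frac{n-1}{n}\cdot\frac12\Big(\frac{h+1}{n-1}+\frac{h-1}{n-1}\Big)=\frac hn.$$

If the label is $*$, it is $\frac1n+\frac{n-1}n\cdot\frac{h-1}{n-1}=\frac hn$. ∎

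Consequently $\mathbb ER_\lambda=(H/3L)^k$ for every labelling. The answer to a call at $v$ is determined by $\lambda(v)$ and the *status* of $v$. The status says that some stage has been lost, or that the current stage has been won, or else gives the current height. A call at a given state therefore has at most $3(2L+2)\le4T$ possible answers.

A stage is won *early* if it is won at an exit with offset less than $L$.

**Lemma A.4 (Early exits).** *Suppose an algorithm makes fewer than $q$ calls. Over the random labels, the probability that it outputs a valid sequence with at least $k/2$ early wins is at most $8\epsilon q/k+4\epsilon$.*

*Proof.* Fix the algorithm's randomness and add a last call at its output. We answer a call at $x$ by walking along $x$ from the empty prefix, stopping as soon as a stage is lost.

To *test* a prefix is to reveal its label. The test *succeeds* if the label is $*$. Suppose the walk reaches an untested prefix $v$ at an offset less than $L$ in an undecided stage.

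- If $v=x$, or if the next symbol is $*$, we test $v$.
- If the next symbol is a bit $\sigma$ and an earlier walk left $v$ by the other bit, we test $v$.
- Otherwise we reveal only whether $\lambda(v)=\sigma$.

The revealed information determines the answer to the call.

The labels are independent. When $v$ is tested, all that is known about its label is at most whether it equals one particular bit. Given the past, each test thus succeeds with probability at most $\epsilon/(\epsilon+(1-\epsilon)/2)\le2\epsilon$.

Each call causes at most two failed tests. A failed test of the first kind ends the walk. After a test of the second kind, the walk enters a subtree that no earlier walk has visited, so there is at most one such test.

The event in the lemma requires $\lceil k/2\rceil$ successes, and these must occur among the first $2q+k$ tests. The expected number of successes among those tests is at most $2\epsilon(2q+k)$. Markov's inequality finishes the proof. ∎

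In the next lemma, $T$ and $B$ are free parameters.

**Lemma A.5.** *Let $1\le B\le\kappa$ and $G\le\min\{e^B,\,T,\,T^{1/3}B^{2/3}+B\sqrt{T/\kappa}\}$. Let $q$ be an integer with $1\le q\le10^{-6}G/\log(4T)$. There exist a process of $T$ independent symbols from $\{0,1,*\}$, a random binary reward $R_\lambda$ whose mean $z_0\ge e^{-B}$ does not depend on $\lambda$, and sets $S_\lambda\subseteq\mathcal X_T$ such that:*

*(a) an algorithm making fewer than $q$ calls to the exact value outputs a valid sequence outside $S_\lambda$ with probability at most $1/10$;*

*(b) if the conditional law of $\hat x$ given $\lambda$ always has divergence at most $\kappa$ from $p_T$, then $\Pr[\hat x\in S_\lambda]\le1/10$.*

*Proof.* **Case 1: $G<40000B$.** Use fair bits, and let $n=\lfloor\min(B,T)\rfloor\ge G/80000\ge12q$. A sequence is valid if it begins with a uniformly random secret $\lambda\in\{0,1\}^n$. Then $z_0=2^{-n}\ge e^{-B}$. Take $S_\lambda=\emptyset$.

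A call at a given state has at most three possible answers. With its randomness fixed, the algorithm therefore has at most $3^q$ possible outputs. It succeeds with probability at most $3^q2^{-n}<1/10$.

**Case 2: $G\ge40000B$.** Put $\tau=\log(4T)$ and use the family of Section 5.1 with

$$\epsilon=\frac{200B}{G},\qquad k=\max\Big\{1,\Big\lfloor\frac B\tau\Big\rfloor\Big\},\qquad L=\Big\lfloor\frac T{3k}\Big\rfloor,\qquad H=\Big\lceil\frac{\epsilon L}4\Big\rceil.$$

Then $\epsilon\le1/200$, $B/(2\tau)\le k\le B$ and $Lk\ge T/6$.

Let $M=\min\{G,\kappa\}$, so that $M\ge B\ge k$. Either $G\le2T^{1/3}B^{2/3}$ or $G\le2B\sqrt{T/\kappa}$. In both cases $B^2T/G^2\ge M/8$, and so

$$\epsilon^2T\ge5000M.\tag{5}$$

In particular $\epsilon L\ge\epsilon^2T/(6k)\ge4$, which gives $H\le\epsilon L/2\le L$.

Next, $H/(3L)\ge\epsilon/12\ge1/G$, so $z_0\ge G^{-k}$. This is at least $e^{-B}$: use $G\le e^B$ if $k=1$, and use $G\le T$ with $k\le B/\tau$ otherwise.

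Let $E_\lambda$ be the set of sequences for which at least $k/2$ of the stage games are still undecided at offset $L$. A valid sequence outside $E_\lambda$ has at least $k/2$ early wins. By Lemma A.4, the algorithm outputs such a sequence with probability at most

$$8\epsilon q/k+4\epsilon\le0.0032+0.02<0.03.\tag{6}$$

Now fix a sequence $x$. For a stage to be undecided at offset $L$, its first $L$ symbols must be bits, and their $\pm1$ height increments must sum to more than $-H\ge-\epsilon L/2$. Over the random labels, these increments are independent with mean $-\epsilon$. By Hoeffding's inequality, this event has probability at most $e^{-\epsilon^2L/8}$. Different stages use different labels, so (5) gives

$$\Pr_\lambda[x\in E_\lambda]\le2^ke^{-\epsilon^2Lk/16}\le2^ke^{-\epsilon^2T/96}\le e^{-50M}.\tag{7}$$

*If $M=G$,* take $S_\lambda=\emptyset$. With its randomness fixed, the algorithm has at most $(4T)^q\le e^G$ possible outputs. By (7) and a union bound, its output lies in $E_\lambda$ with probability at most $e^{-49G}$. Together with (6), this proves (a), and (b) is trivial.

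*If $M=\kappa$,* take $S_\lambda=E_\lambda$. Then (6) proves (a). For (b), the joint law of $(\lambda,\hat x)$ has divergence at most $\kappa$ from the law of $\lambda$ times $p_T$. By (4) and (7),

$$\Pr[\hat x\in E_\lambda]\le\frac{\kappa+\log2}{50\kappa}<\frac1{10}.\qquad∎$$

### A.5 The Lower Bound

We first show that Bellman error can hide an easy branch inside a hard instance.

**Lemma A.6 (Hidden branch).** *Take an instance with horizon $T_1$, exact value $V$, and a binary reward of mean $z_0\ge e^{-\delta T_1}$. Prepend a string $y$ of $n_0$ fair bits. Choose $y^*\in\{0,1\}^{n_0}$ uniformly, and additionally declare every sequence with $y=y^*$ valid.*

*The new instance has $Z\ge2^{-n_0}$. It has a value model with Bellman error $\delta$ for which the following holds. Any sampler, stopped before its $q$-th call, can be coupled with an algorithm making fewer than $q$ calls to $V$. Except with probability $q2^{-n_0}$, the two runs agree and the output does not begin with $y^*$.*

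*Proof.* Set $\hat V=z_0$ on prefixes of length at most $n_0$. For a continuation $v$ of length $j$, set

$$\hat V(y,v)=V(v)\quad(y\ne y^*),\qquad\hat V(y^*,v)=z_0^{\,1-j/T_1}.$$

This equals the reward at the last step. It satisfies (1), because $z_0^{-1/T_1}\le e^\delta$.

Now run the sampler with the answers $\hat V(y,v)=V(v)$ for all $y$. Stop it before its $q$-th call, with a fixed default output. This run is independent of $y^*$. The probability that one of its queried states or its output begins with $y^*$ is therefore at most $q2^{-n_0}$. If none does, it coincides with the stopped true run. ∎

**Proof of the lower bound in Theorem 4.2.** Let a $\kappa$-admissible sampler make at most $Q$ expected calls on every instance.

If validity means matching one uniformly random secret bit, then $Z=1/2\ge e^{-D}$, and the sampler succeeds with probability at most $Q+1/2$. Hence $Q\ge1/6$.

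Put $G=\Gamma/5$ and $q=\lfloor10^{-6}G/\log(4T)\rfloor$. If $q=0$, the bound $Q\ge1/6$ suffices. Otherwise $\Gamma$ and $T$ exceed $10^6$, and we choose parameters as follows.

- If $\delta T<2D$, put $T_1=T$ and $B_1=D$.
- If $\delta T\ge2D$, put $n_0=\lfloor\log_2\Gamma\rfloor\le T/2$, $T_1=T-n_0$ and $B_1=\delta T_1$.

In both cases $T_1\ge T/2$ and $\max\{D,B/3\}\le B_1\le B$. Lemma A.5 therefore applies with $(T_1,B_1,\kappa,G,q)$.

In the first case we use its instances directly. In the second case we add the hidden branch of Lemma A.6, which gives $Z\ge2^{-n_0}\ge1/\Gamma\ge e^{-D}$. Either way we obtain instances with parameters $T,D,\delta$.

Let $\hat x$ be the last $T_1$ symbols of the output. By convexity and data processing, its law given $\lambda$ satisfies the hypothesis of Lemma A.5(b). A valid output requires one of four events.

1. The sampler makes at least $q$ calls. This has probability at most $Q/q$.
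2. The coupling of Lemma A.6 fails, in the second case. This has probability at most $2q/\Gamma<10^{-5}$.
3. The run with fewer than $q$ exact calls finds a valid sequence outside $S_\lambda$. This has probability at most $1/10$.
4. We have $\hat x\in S_\lambda$. This has probability at most $1/10$.

Thus $2/3\le Q/q+10^{-5}+1/5$, and so $Q\ge0.4\,q=\Omega(\Gamma/\log T)$. ∎

### A.6 Remaining Proofs

**Proof of Proposition 5.2.** Let $\sigma_1,\dots,\sigma_T$ be the independent symbols of a hard instance. We construct a masked process and a known map $\phi$ from its states with $j$ unmasked positions to prefixes of length $j$. Given any masked state, the next step will extend its image under $\phi$ by a symbol with the law of $\sigma_{j+1}$.

Such a map suffices. Composing $R$ and $\hat V$ with $\phi$ preserves $Z$ and (1). A call in the masked process is answered by one call in the original process. Applying $\phi$ to the output preserves validity and does not increase the divergence.

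For vocabulary size $3T$, let step $t$ write the token $(t,\sigma_t)$ at the chosen position. The map $\phi$ sorts the tokens by their first entry.

For an exact denoiser, we use Shamir's secret-sharing scheme. Take a field $\mathbb F$ with $T<|\mathbb F|\le2T$. Identify the positions with distinct nonzero elements, and the three symbols with distinct elements. For each $t$, independently choose a uniform polynomial $F_t$ of degree at most $t-1$ with $F_t(0)=\sigma_t$. The data token at position $i$ is $(F_1(i),\dots,F_T(i))$.

Any $j$ tokens determine $\sigma_1,\dots,\sigma_j$ by interpolation, and this defines $\phi$. For $t>j$, the $j$ observed values of $F_t$ are uniform whatever $\sigma_t$ is. The later symbols therefore keep their prior law, as required. ∎

**Proof of Proposition 5.3.** The first step draws a uniform $k$-element subset $J\subseteq\{2,\dots,T\}$. Every later step appends an independent bit that equals one with probability $\theta=1/(20NT)$. The output is valid if its bits at all steps in $J$ equal one. Thus $Z=\theta^k=e^{-D}$.

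Every $J$ has value $\theta^k$, so both proposals draw $J$ uniformly. The probability that one of the $N$ initial sets lies inside $\mathcal G$ is at most $N2^{-k}\le1/20$. If none does, a valid particle must contain a one drawn at an unguided step. The probability that any such draw ever occurs is at most $NT\theta=1/20$. ∎

**Proof of Proposition 5.4.** Rejection sampling gives the upper bound, since $\mathrm{KL}(\pi^*\|p_T)\le D\le\kappa$.

For the lower bound, let $n_0=\lfloor D/\log2\rfloor\le T/2$. If $n_0<2$, the bound $Q\ge1/6$ from Appendix A.5 suffices. Otherwise put $T_1=T-n_0$ and $n=\lfloor\delta T_1\rfloor$, so that $9\kappa\le n\le T_1$. Apply Lemma A.6 to $T_1$ fair bits, where a sequence is valid if its first $n$ bits are zero. Here $z_0=2^{-n}\ge e^{-\delta T_1}$.

By (4), an admissible sampler outputs these $n$ zeros with probability at most $(\kappa+\log2)/(n\log2)<0.3$. Its output must therefore begin with $y^*$ with probability above $0.36$. By Lemma A.6 and Markov's inequality, that probability is at most $Q/q+q2^{-n_0}$. Taking $q=2^{n_0-2}$ gives $Q\ge0.11\,q=\Omega(e^D)$. ∎
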